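\documentclass{article}

\usepackage[a4paper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathbf{E}}

\title{Conformal E-Test Statistics for Stationary Scores:\\
A Growth-Rate Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For exchangeable positive scores, the ratio $F$ of the test score to the average score has mean one. The BB-predictor of Balinsky and Balinsky rests on this identity. We ask what replaces it when the scores are only stationary, with no mixing assumption. For every average with log-concave weights, including the plain mean, we prove that the exponential growth rate implied by $F$ has mean at most zero. In the limit of long windows, this implies every other bound on the mean of a continuous increasing function of $F$. We also find the exact worst-case miscoverage of the weighted BB-predictor for log-concave weights at all levels, and for log-convex weights at the levels $1/2,1/3,\ldots$.
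\end{abstract}

\section{Introduction}

For background on Conformal Prediction (CP) we refer to \cite{ABB}. Our starting point is the following result of Balinsky and Balinsky \cite{BB}, which has since found several applications \cite{GBJ}.

\begin{lemma}[\cite{BB}]\label{bb}
If $L_1,\ldots,L_{n+1}$ are exchangeable positive scores and
\[
F=\frac{L_{n+1}}{(L_1+\cdots+L_{n+1})/(n+1)},
\]
then $\E F=1$, and hence $P\{F\ge1/\alpha\}\le\alpha$.
\end{lemma}

Thus $F$ is an \emph{e-test statistic}: it is non-negative and its mean is at most one. The \emph{BB-predictor} keeps the labels for which $F<1/\alpha$.

Lemma~\ref{bb} needs only invariance under cyclic shifts, as is recalled in \cite{BB2}. It is therefore natural to try ordinary shifts, that is, stationary scores. Here the lemma fails. Let the scores grow geometrically for a long time, drop back, and repeat, with a uniformly random phase. Then $F$ is large almost all the time.

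In this article we ask: \emph{what does stationarity alone say about the law of $F$, and how does the answer depend on the weights in the average?}

Coverage bounds for CP on time series usually involve a measure of dependence, such as mixing coefficients \cite{OORR}, switch coefficients \cite{BP} or functional dependence \cite{ZCW}. The bounds for weighted ranks in \cite{BCRT} involve distances from exchangeability. Online methods \cite{GC} avoid such assumptions by adjusting the threshold in response to past errors.

For $F$ itself, the general constraint known to us is $\E\log F\le0$. When $\log L_1$ is integrable, this follows from the inequality of arithmetic and geometric means. It is the stationary form of an inequality of Friedland and Karlin \cite{FK}; see \cite{CGP} for a counterpart in periodic population models. Even when the lower tail of $F$ is controlled, it gives a miscoverage bound only of order $1/\log(1/\alpha)$.

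For the plain mean, our answer is as follows. Let $\psi$ be the inverse of $s\mapsto s/(1-e^{-s})$. Then for every stationary sequence of positive scores
\begin{equation}\label{flat}
\E\,\psi(X)\le0,\qquad
X=n\log\Big(1+\frac{L_{n+1}}{L_1+\cdots+L_n}\Big)\ge\frac{n}{n+1}F,
\end{equation}
whenever the expectation is defined. We have $\psi(x)\ge2\log x$ for all $x>0$, and $\psi(x)\sim x$ as $x\to\infty$. So large values of $F$ are charged linearly, as in Lemma~\ref{bb}, and they must be paid for by small values, which count only logarithmically.

The next section proves such an inequality for all log-concave weights (Theorem~\ref{main}) and shows that, for long windows, no other monotone constraint exists (Theorem~\ref{complete}).

\section{Main Result}

Fix weights $w_0,w_1,\ldots\ge0$ with sum $1$ and $w_0,w_1>0$. A \emph{stationary score sequence} is a strictly stationary non-negative sequence $(L_t)_{t\in\mathbb Z}$ for which the following average $A_t$ is almost surely finite:
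\[
A_t=\sum_{j\ge0}w_jL_{t-j},\qquad F_t=\frac{L_t}{A_t},\qquad \frac00=0.
\]
We omit the time index when it does not matter. The statistic of Lemma~\ref{bb} corresponds to $w_0=\cdots=w_n=1/(n+1)$.

In this section the weights are \emph{log-concave}: their support is an interval and $w_j^2\ge w_{j-1}w_{j+1}$ for $j\ge1$. Flat, linearly decreasing, Gaussian and geometric weights are examples. Let
\[
b=-\lim_{j\to\infty}j^{-1}\log w_j\in(0,\infty]
\]
be their decay rate. If $b<\infty$, then $w_je^{bj}$ is non-decreasing. Let $k$ be the function on $[0,\infty)$ that satisfies $k(j)=w_j$, is log-linear between consecutive points of the support, and vanishes beyond the support. For $s>-b$ put
\[
W(s)=\sum_{j\ge0}w_je^{-sj},\qquad K(s)=\int_0^\infty k(u)e^{-su}\,du .
\]
Both functions are continuous and strictly decreasing, $W$ from $\infty$ to $w_0$ and $K$ from $\infty$ to $0$.

\begin{definition}
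The \textbf{implied growth rate} $G_t=\gamma(F_t)$ is the solution of
\begin{equation}\label{rate}
x_tK(G_t)=1,\qquad\text{where}\quad x_t=\frac1{w_0}\log\frac1{1-w_0F_t}.
\end{equation}
The function $\gamma$ is continuous and increasing, with $\gamma(0)=-b$ and $\gamma(1/w_0)=\infty$.
\end{definition}

When $w_0$ is small, $x_t$ is close to $F_t$. Equation (\ref{rate}) is the Euler--Lotka equation, which converts a reproduction number into a growth rate \cite{WL}. For flat weights $nG=\psi(X)$, so the following theorem contains (\ref{flat}).

\begin{theorem}\label{main}
For log-concave weights and every stationary score sequence,
\[
\E\,G^+\le\E\,G^- .
\]
\end{theorem}

For geometric weights and positive scores, $G_t=\log(A_t/A_{t-1})$, so sums of $G_t$ telescope and equality holds. For other weights the next lemma replaces the telescoping. Its proof borrows two devices. One is the change of variables by quantiles from transport proofs of Pr\'ekopa--Leindler type inequalities \cite{Barthe}. The other is the map that moves a point across one unit of mass, known in density functional theory as a co-motion function \cite{Seidl}. We use one such map for each quantile of a length-biased law.

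\begin{lemma}\label{cyclic}
Let the weights be log-concave with finite support $\{0,\ldots,n\}$. If the numbers $L_t>0$ satisfy $L_{t+N}=\lambda L_t$ for all $t\in\mathbb Z$, then $G_1+\cdots+G_N\le\log\lambda$.
\end{lemma}

\begin{proof}
\emph{Step 1: continuous time.}
Put $B_t=\sum_{j\ge1}w_jL_{t-j}$, so that $e^{w_0x_t}=1+w_0L_t/B_t$. For $y\in[t,t+1)$ define
\[
x(y)=x_t,\qquad G(y)=G_t,\qquad f(y)=x_tB_te^{w_0x_t(y-t)}.
\]
The functions $x$ and $G$ have period $N$, and $f(y+N)=\lambda f(y)$. We have $\int_t^{t+1}f=L_t$ and $B_t+w_0\int_t^yf=f(y)/x_t$. Therefore
\begin{equation}\label{renewal}
f(y)=x(y)\int_{-\infty}^y w_{\lfloor y\rfloor-\lfloor z\rfloor}\,f(z)\,dz .
\end{equation}

\emph{Step 2: a family of maps.}
By (\ref{rate}),
\[
p_y(u)=x(y)k(u)e^{-G(y)u}
\]
is a probability density on $[0,n]$. Let $m(y)$ be its mean. For $0<\xi<1$ let $g=g(y,\xi)\in(0,n)$ be the $\xi$-quantile of the density $up_y(u)/m(y)$, and put $h=\partial_\xi g/g$. Then
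\begin{equation}\label{quantile}
g^2h=\frac{m(y)}{p_y(g)},\qquad \int_0^1\frac{m(y)}{g(y,\xi)}\,d\xi=1 .
\end{equation}
Let $\mu_\xi(dy)=dy/g(y,\xi)$, and define $T=T(y,\xi)<y$ by $\mu_\xi([T,y])=1$. Since $g<n$, the integer $J=\lfloor y\rfloor-\lfloor T\rfloor$ lies in $\{0,\ldots,n\}$.

For fixed $y$, the map $\xi\mapsto T$ is continuous and strictly decreasing. It is continuously differentiable except at the finitely many $\xi$ for which $T$ is an integer. Differentiating its definition gives
\[
-\partial_\xi T=g(T,\xi)\int_T^y h\,d\mu_\xi .
\]
Substituting $z=T(y,\xi)$ in (\ref{renewal}), we get $\int_0^1Q\,\frac{m(y)}{g(y,\xi)}\,d\xi\le1$, where
\[
Q=\frac{x(y)g(y,\xi)}{m(y)}\cdot\frac{f(T)}{f(y)}\cdot g(T,\xi)
\cdot\Big(\int_T^yh\,d\mu_\xi\Big)\cdot w_J .
\]
By (\ref{quantile}) and Jensen's inequality, $\int_0^1g(y,\xi)^{-1}\log Q\,d\xi\le0$. Integration over $y$ gives
\begin{equation}\label{jensen}
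\int_0^1\int_0^N\log Q\;\mu_\xi(dy)\,d\xi\le0 .
\end{equation}
To justify Fubini's theorem, note that there are finitely many densities $p_y$, each bounded above and away from zero on $[0,n]$. Hence $g\asymp\xi^{1/2}$, $h\asymp\xi^{-1}$ and $|\log Q|=O(1+|\log\xi|)$, uniformly in $y$.

\emph{Step 3: one quantile at a time.}
Fix $\xi$ and write $\mu=\mu_\xi$. In the coordinate $\tau(y)=\int_0^yd\mu$, the measure $\mu$ is Lebesgue measure and $T$ is the translation by $-1$. The functions $g$ and $h$ are periodic, and $\log f$ increases by $\log\lambda$ over each period. Consequently
\begin{equation}\label{shift}
\int_0^N\log\frac{f(T)}{f(y)}\,d\mu=-\log\lambda,\qquad
\int_0^N\log g(T,\xi)\,d\mu=\int_0^N\log g\,d\mu .
\end{equation}
Since $\mu([T,y])=1$, Jensen's inequality gives
\begin{equation}\label{entropy}
\int_0^N\log\Big(\int_T^yh\,d\mu\Big)\mu(dy)\ge\int_0^N\log h\,d\mu .
\end{equation}

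It remains to treat $w_J$. Let $g_t$ be the value of $g$ on $[t,t+1)$. For an integer $i\ge0$, the number $(J-i)^+$ counts the integers $t$ with $T<t$ and $t+i\le y$. For a given $t$, the set of such $y$ has measure $(1-\mu([t,t+i]))^+$. By periodicity, the case $i=0$ gives $\int_0^NJ\,d\mu=N=\int_0^Ng\,d\mu$. For $i\ge1$, periodicity and convexity give
\[
\int_0^N(J-i)^+d\mu=\sum_{t=0}^{N-1}\Big(1-\sum_{l=0}^{i-1}\frac1{g_{t+l}}\Big)^+
\le\sum_{t=0}^{N-1}\Big(1-\frac i{g_t}\Big)^+=\int_0^N(g-i)^+d\mu .
\]
By log-concavity, $\log k(u)$ is, on $[0,n]$, an affine function minus a non-negative combination of the functions $(u-i)^+$. Therefore
\begin{equation}\label{energy}
\int_0^N\log w_J\,d\mu\ge\int_0^N\log k(g)\,d\mu .
\end{equation}

By (\ref{quantile}) we have $xg^2h\,k(g)/m=xk(g)/p_y(g)=e^{Gg}$. So (\ref{shift}), (\ref{entropy}) and (\ref{energy}) yield
\[
\int_0^N\log Q\,d\mu\ge-\log\lambda+\int_0^NGg\,d\mu=-\log\lambda+\sum_{t=1}^NG_t
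\]
for every $\xi$. Together with (\ref{jensen}), this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Take any positive numbers $L_0,\ldots,L_{N-1}$. Let $F_t^\circ$ and $B_t^\circ$ denote $F_t$ and $B_t$ computed with zeros at all negative times. We claim that
\begin{equation}\label{path}
\sum_{t=1}^{N-1}\gamma(F_t^\circ)\le\log\frac{B_N^\circ}{w_1L_0}.
\end{equation}

Suppose first that the support is finite. Extend the numbers by $L_{t+N}=\lambda L_t$ and let $\lambda\to\infty$. Then $F_t\to F_t^\circ$ for $1\le t<N$, and $B_N\to B_N^\circ$. On $[0,1]$ we have $k(u)=w_0(w_1/w_0)^u$, so
\[
w_0/K(s)=s-\log(w_1/w_0)+o(1)\qquad(s\to\infty).
\]
Since $w_0/K(G_N)=\log(1+w_0\lambda L_0/B_N)$, it follows that
\[
G_N=\log\lambda+\log(w_1L_0/B_N^\circ)+o(1).
\]
Lemma~\ref{cyclic} now gives (\ref{path}).

If the support is infinite, cut the weights off at $n\ge N$. Both sides of (\ref{path}) are unchanged when all weights are multiplied by a constant, so there is no need to renormalize. The cut affects only $K$, and the truncated transforms increase to $K$ as $n\to\infty$. Hence the solutions of (\ref{rate}) converge and (\ref{path}) follows. If $b<\infty$, then by continuity (\ref{path}) also holds when some of $L_1,\ldots,L_{N-1}$ vanish.

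Now let the scores be stationary. We may assume that $\E G^-<\infty$. Then either $b<\infty$ or the scores are almost surely positive. Since $F_t\le F_t^\circ$ and $B_N^\circ\le A_N$, on the event $\{L_0>0\}$ we have
\[
\frac1N\sum_{t=1}^{N-1}G_t\le\frac1N\log^+A_N-\frac1N\log(w_1L_0).
\]
The right side tends to zero in probability, because the law of $A_N$ does not depend on $N$. By the ergodic theorem, the left side converges almost surely to a shift-invariant variable $\bar G\in(-\infty,\infty]$ with $\E\bar G=\E G$. Thus $\bar G\le0$ on $\{L_0>0\}$, and by stationarity on every event $\{L_t>0\}$. If all scores vanish, then $\bar G=-b$. Hence $\E G\le0$.
\end{proof}

Since $G\ge-b$, we obtain a counterpart of Lemma~\ref{bb}.

\begin{corollary}\label{evalue}
If the weights are log-concave and $b<\infty$, then $1+\gamma(F)/b$ is an e-test statistic for every stationary score sequence.
\end{corollary}

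We now turn to sharpness. The extremal sequences are piecewise geometric.

\begin{lemma}\label{attain}
Let $S$ take finitely many values in $(-b,\infty)$, with $\E S=0$. There are positive periodic stationary score sequences along which $F$ converges in law to $1/W(S)$ and stays in a fixed compact subset of $(0,\infty)$.
\end{lemma}

\begin{proof}
Let $S=s_i$ with probability $p_i$. Form a period from blocks of lengths $\lfloor Mp_i\rfloor$. On block $i$ put $\log(L_t/L_{t-1})=s_i-\delta_M$, where $\delta_M$ makes the sum over a period zero. Then $\delta_M\to0$ as $M\to\infty$. Choose the phase uniformly at random.

Fix $s_*\in(-b,\min_is_i)$. For large $M$, the series $1/F_t=\sum_jw_jL_{t-j}/L_t$ is dominated term by term by the series for $W(s_*)$. So $1/W(s_*)\le F_t\le1/w_0$. By the same domination, $1/F_t\to W(s_i)$ uniformly over the times in block $i$ that are at least $\sqrt M$ steps from its start.
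\end{proof}

To describe long windows, fix a log-concave probability density $\kappa$ on $[0,\infty)$ that is continuous on its closed support and has $\kappa(0)>0$. Take $w_j$ proportional to $\kappa(j/n)$, and write $\gamma_n,W_n,K_n$ for the corresponding functions. Put
\[
\beta=-\lim_{u\to\infty}u^{-1}\log\kappa(u)\in(0,\infty],\qquad
r(s)=\Big(\int_0^\infty\kappa(u)e^{-su}\,du\Big)^{-1}.
\]
Let $\psi_\kappa:(0,\infty)\to(-\beta,\infty)$ be the inverse of $r$. The uniform density on $[0,1]$ gives flat weights and $\psi_\kappa=\psi$.

\begin{theorem}\label{complete}
As $n\to\infty$, the following statements hold.
\begin{enumerate}
\item[(i)] $n\gamma_n(x)\to\psi_\kappa(x)$ for every $x>0$.
\item[(ii)] Let $\phi$ be continuous and non-decreasing on $(0,\infty)$. Suppose that $\limsup_n\sup\E\phi(F)\le0$, where the supremum is over positive periodic stationary score sequences. Then $\phi\le\theta\psi_\kappa$ for some constant $\theta\ge0$.
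\item[(iii)] The supremum of $\E F$ over all stationary score sequences tends to $\beta/\kappa(0)$. This limit is greater than $1$ unless $\kappa$ is an exponential density.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $s>-\beta$ the function $\kappa(u)e^{-su}$ is unimodal and integrable, so its upper and lower Riemann sums converge. Hence $W_n(s/n)$ and $K_n(s/n)$ both tend to $1/r(s)$, and $nw_0\to\kappa(0)$. As $r$ is strictly increasing, (i) follows from (\ref{rate}).

(ii) Constant scores give $\phi(1)\le0$. For $-\beta<s<0<s'$, apply Lemma~\ref{attain} to the mean-zero variable with values $s/n$ and $s'/n$. This is allowed because $b=\beta/n$. Letting $n\to\infty$ gives $s'\phi(r(s))-s\phi(r(s'))\le0$, that is,
\[
\frac{\phi(r(s'))}{s'}\le\frac{\phi(r(s))}{s}.
\]
The right side is non-negative, since $r(s)<1$. Its infimum over $s\in(-\beta,0)$ is a suitable $\theta$.

(iii) If $b<\infty$, then $k(u)\ge w_0e^{-bu}$, so $K(s)\ge w_0/(b+s)$. Therefore $w_0F_t\le w_0x_t\le b+G_t$, and Theorem~\ref{main} gives $\E F\le b/w_0\to\beta/\kappa(0)$.

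For any $\beta$, the sequences used in (ii) give $\liminf_n\sup\E F\ge|s|\,r(s')/(s'+|s|)$. Let $s'\to\infty$, so that $r(s')/s'\to1/\kappa(0)$, and then let $|s|\to\beta$. This proves the matching lower bound. Finally, for finite $\beta$, integrating $\kappa(u)\ge\kappa(0)e^{-\beta u}$ gives $\beta/\kappa(0)\ge1$, with equality only for an exponential density.
\end{proof}

In particular, suppose that a continuous non-decreasing function of $F$ is asymptotically an e-test statistic under stationarity. By (ii) it is at most $1+\theta\psi_\kappa(F)$, and non-negativity forces $\theta\le1/\beta$. So it is dominated by a mixture of the constant $1$ and the limit of the statistic in Corollary~\ref{evalue}. If $\beta=\infty$, it never exceeds $1$.

\section{Predictors and Results}

We now compute miscoverage for fixed weights. Weights with infinite support can be used with a finite calibration set when the scores have a known upper bound. Replacing each unobserved score by that bound can only decrease $F$, so all upper bounds remain valid.

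Call $t$ a \emph{miss} if $F_t$ is at least the threshold under consideration, and let $t_1<t_2<\cdots$ be the misses at positive times. By the ergodic theorem the misses have a limiting frequency $D$, and $\E D$ is the miscoverage. On $\{D>0\}$ we have $t_i/i\to1/D$. On the same event, Poincar\'e recurrence gives, almost surely,
\begin{equation}\label{recur}
\liminf_{i\to\infty}\ \max_{0\le l\le q}L_{t_{i-l}}<\infty\qquad\text{for every }q .
\end{equation}
Indeed, for integers $q$ and $M$, if $q+1$ consecutive misses with scores at most $M$ occur once, then they almost surely occur infinitely often.

\subsection{The BB-predictor with log-concave weights}

\begin{theorem}\label{concave}
Let the weights be log-concave, let $w_0<\alpha<1$, and define $s_\alpha>0$ by $W(s_\alpha)=\alpha$. Then
\[
\sup P\{F\ge1/\alpha\}=\frac b{b+s_\alpha},
\]
where the supremum is over all stationary score sequences. The right side is read as $1$ if $b=\infty$.
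\end{theorem}

\begin{proof}
For the lower bound, apply Lemma~\ref{attain} to a variable with two values, one decreasing to $s_\alpha$ and the other decreasing to $-b$.

For the upper bound, let $b<\infty$ and work on $\{D>0\}$. Fix $0<s<s_\alpha$ and choose $q$ with $\sum_{l=1}^qw_le^{-sl}\ge\alpha-w_0$. Put $y_i=L_{t_i}e^{b(t_i-i)}>0$. We have $\alpha L_{t_i}\ge A_{t_i}$, and $w_j\ge w_le^{-b(j-l)}$ for $j\ge l$. Since $t_i-t_{i-l}\ge l$, these facts give
\[
(\alpha-w_0)\,y_i\ge\sum_{l=1}^qw_l\,y_{i-l}\qquad(i>q).
\]
By induction, $y_i\ge ce^{si}$ for some random $c>0$. Thus $\log L_{t_i}\ge(b+s)i-bt_i+\log c$. By (\ref{recur}) this forces $D\le b/(b+s)$. Let $s\uparrow s_\alpha$ and take expectations.
\end{proof}

So for $b<\infty$, the smallest threshold for $F$ that guarantees miscoverage at most $\alpha$ is
\[
1\big/W\big(b(1-\alpha)/\alpha\big).
\]
For geometric weights the resulting predictor rejects a positive score when
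\[
L_{n+1}\ge(e^{b/\alpha}-1)\sum_{j\ge1}e^{-bj}L_{n+1-j}.
\]
Take $\alpha=0.05$ and $n=5000$, as in \cite{BB}, and $b=0.003$. The coefficients on the right sum to about $20.58$, against $20.08$ for the original BB-predictor. The unobserved past carries a fraction $e^{-15}$ of this sum. The other cost is a noisier average, since most of the weight lies on the latest thousand scores.

\subsection{The BB-predictor with log-convex weights}

Now suppose that all weights are positive and $w_j^2\le w_{j-1}w_{j+1}$ for $j\ge1$. Power laws and mixtures of geometric weights are examples. Define $k$ as before; it is now log-convex and strictly decreasing. The worst case changes from long bursts of misses to evenly spaced ones.

The first assertion below is included for comparison. It is a stationary version of known inequalities for inverses of M-matrices \cite{FK,Fr}.

\begin{theorem}\label{convex}
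For log-convex weights and every stationary score sequence, $\E F\le1$. Moreover, for $0<\alpha<1$,
\[
P\{F\ge1/c_\alpha\}\le\alpha,\qquad\text{where}\quad c_\alpha=\sum_{l\ge0}k(l/\alpha).
\]
This bound is attained whenever $1/\alpha$ is an integer.
\end{theorem}

\begin{proof}
Kaluza's theorem \cite{Ka} says that for a positive log-convex sequence,
\[
\Big(\sum_{j\ge0}w_jz^j\Big)^{-1}=\frac1{w_0}-\sum_{i\ge1}\nu_iz^i\qquad\text{with all }\nu_i\ge0 .
\]
Comparing coefficients and summing gives $1/w_0=1+\sum_i\nu_i$ and $A_0/w_0=L_0+\sum_i\nu_iA_{-i}$. We may condition on the invariant event that the scores are not all zero. Then all $A_t$ are positive by recurrence, and
\[
F_0+\sum_i\nu_i\frac{A_{-i}}{A_0}=1+\sum_i\nu_i .
\]
It is enough to show that $\E e^Y\ge1$ for $Y=\log A_{-i}-\log A_0$. If both logarithms are truncated to $[-M,M]$, their difference has mean zero. Monotone convergence of its positive and negative parts gives $\E Y^+=\E Y^-$. So either $\E Y=0$ or $\E Y^+=\infty$, and in both cases $\E e^Y\ge1$.

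For the tail bound, consider a sample path that satisfies (\ref{recur}) and has $D>\alpha$. Choose $q$ with $Z=\sum_{l=0}^qk(l/D)>c_\alpha$, and put $\pi_l=k(l/D)/Z$. At each miss with $i>q$ we have $c_\alpha L_{t_i}\ge\sum_{l=0}^qk(t_i-t_{i-l})L_{t_{i-l}}$. Concavity of the logarithm gives
\[
\log L_{t_i}-\sum_{l=0}^q\pi_l\log L_{t_{i-l}}
\ge\log\frac Z{c_\alpha}+\sum_{l=0}^q\pi_l\log\frac{k(t_i-t_{i-l})}{k(l/D)} .
\]
Average over $q<i\le I$ and let $I\to\infty$. The left side telescopes, so by (\ref{recur}) its average has lower limit at most $0$. The average of $t_i-t_{i-l}$ tends to $l/D$, and $\log k$ is convex. Hence the average of the right side has lower limit at least $\log(Z/c_\alpha)>0$. This contradiction shows that $D\le\alpha$ almost surely.

If $1/\alpha$ is an integer, equality holds for the indicator of a uniformly shifted copy of $\alpha^{-1}\mathbb Z$.
\end{proof}

\subsection{The original BB-predictor and the p-value predictor}

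For flat weights, Theorem~\ref{concave} gives worst-case miscoverage $1$. However, Theorem~\ref{main} restores a guarantee under conditions on the law of a single score, with no restriction on the dependence. Let $1/(n+1)<\alpha\le n/(n+1)$ and put
\[
C=\frac n{\alpha(n+1)-1},\qquad \Psi=\psi\big(n\log(1+C/n)\big)>0 .
\]
For positive scores, a miss means that $L_{n+1}\ge C\bar L$, where $\bar L=(L_1+\cdots+L_n)/n$. Equivalently, $\psi(X)\ge\Psi$.

\begin{corollary}\label{plain}
Consider flat weights and positive stationary scores.
\begin{enumerate}
\item[(i)] If $L_1$ and $\log L_1$ are integrable, then
\[
P\{F\ge1/\alpha\}\le\frac2\Psi\,\big(\log2+\log\E L_1-\E\log L_1\big).
\]
\item[(ii)] For $R\ge C$, the worst-case miscoverage $p$ over sequences with values in $[1,R]$ satisfies
\[
\frac{\log(R/C)}{ns_\alpha}\le\frac p{1-p}\le\frac{\big|\psi\big(n\log(1+\frac1{nR})\big)\big|}{\Psi}.
\]
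As $n\to\infty$ and then $R\to\infty$, both bounds are asymptotic to $(\log R)/\psi(1/\alpha)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The inequality $s/(1-e^{-s})\le e^{s/2}$ gives $\psi(x)\ge2\log x$. Also $1/X\le1+\bar L/L_{n+1}$. By Theorem~\ref{main},
\[
\Psi\,P\{F\ge1/\alpha\}\le\E\,\psi(X)^-\le2\,\E\log\frac{\bar L+L_{n+1}}{L_{n+1}} ,
\]
and Jensen's inequality finishes the proof.

(ii) The upper bound follows from (\ref{flat}) and $X\ge n\log(1+\frac1{nR})$. For the lower bound, write $s=s_\alpha$, so that $\sum_{j=1}^ne^{-sj}=n/C$. Let one period consist of $n$ ones followed by the values $Ce^{si}$ for the integers $0\le i\le\log(R/C)/s$, and choose the phase uniformly. Since $e^{-sj}$ decreases, $C\sum_{j=1}^le^{-sj}\ge l$ for $l\le n$. So at each term of the geometric run, the sum of the previous $n$ scores is no larger than it would be if the run extended backwards forever. Every term of the run is therefore a miss.

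As $n\to\infty$, we have $C\to1/\alpha$, and both $ns_\alpha$ and $\Psi$ tend to $\psi(1/\alpha)$. Finally, $|\psi(1/R)|\sim\log R$.
\end{proof}

For $\alpha=0.05$ and $n=5000$ we have $\Psi\approx20.04$. If each score has an exponential law, part (i) bounds the miscoverage by $0.127$, whatever the stationary dependence.

The usual p-value predictor has no such guarantee. Take any continuous law with quantile function $H$, a uniform variable $U$ on $[0,1]$, and $L_t=H((U+t\varepsilon)\bmod1)$ with $0<\varepsilon<1/n$. This sequence is stationary and has the given marginal law. With probability $1-n\varepsilon$ the test score is the largest, and its conformal p-value is $1/(n+1)$.

\section{Conclusion}

Under stationarity, what remains of the identity $\E F=1$ depends on the shape of the weights. Log-convex weights keep the bound $\E F\le1$. For log-concave weights it is replaced by $\E\gamma(F)\le0$, and for long windows this is the only monotone constraint on $F$. Geometric weights belong to both classes, and among log-concave window shapes they alone keep the worst-case mean of $F$ equal to one.

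Two points are left open. First, Theorem~\ref{main} is exact for geometric weights, but for other weights we have shown sharpness only in the limit of long windows. Lemma~\ref{attain} and Theorem~\ref{concave} suggest that it holds with $\gamma(F)$ replaced by $W^{-1}(1/F)$, which would be exact for every window. We have not proved this. Second, we have not classified weights that are neither log-concave nor log-convex.

\end{document}
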